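\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\title{\large\textbf{A short proof of minimaxity for estimators of loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $X \sim N_d(\theta,\sigma^2 I_d)$, Allard and Marchand (2023) proved that a constant generalized Bayes estimator of the incurred loss $L=\beta(\|X-\theta\|^2/\sigma^2)$ is minimax under entropy-type second-stage losses. We give a proof consisting of one chain of inequalities followed by Fatou's lemma. It applies the triangle inequality to Laplace priors, and needs no posterior distribution, Bayes estimator or Bayes risk for these priors.

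The same lines yield their results for other second-stage losses, for unknown $\sigma^2$, and for Gamma models. Their theorem on Rukhin-type losses follows separately from the tangent line inequality.
\end{abstract}

\section{Introduction}

A point estimate is more informative when it comes with a statement of its error. Loss estimation treats the choice of that statement as a decision problem: an estimator $\hat\gamma$ incurs an unobservable loss $L=L(\theta,\hat\gamma(X))$, and a report $\hat L(X)$ is judged by a second loss $W(L,\hat L)$. Contributions include those of \cite{Johnstone1988}, \cite{Rukhin1988}, \cite{LuBerger1989} and \cite{Lele1993}, and \cite{FW2012} give a survey.

Johnstone obtained the minimaxity of a constant report in the normal model, with squared error at both stages. \cite{AM2023} extended this to a wide class of first-stage losses and to entropy-type second-stage losses. That result, their Theorem 4, is our main subject. Its proof takes Gaussian priors, expresses the Bayes estimators and Bayes risks through noncentral chi-square distributions, and then passes to the limit twice by dominated convergence, once with a bound on a hypergeometric form of the density. Their Gamma result needs a second computation, with other priors and Beta type II marginals.

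These problems are invariant, so they also belong to an older line of work. \cite{GS1951} proved the minimaxity of best equivariant location estimators with uniform priors on expanding intervals. The Hunt--Stein theorem (see \citealp{Kiefer1957}) gives the general principle, through a limit of averaged decision rules. Closest to the present paper, \cite{MS2018} simplified the Girshick--Savage argument by using smooth Gaussian priors. For particular losses, they show from explicit formulas that the recentred Bayes estimators converge, and they finish with Fatou's lemma.

We keep from that work the use of smooth priors and of Fatou's lemma, but we choose the probability densities $\pi_n(\theta)\propto e^{-\|\theta\|/n}$ on $\R^d$. By the triangle inequality,
\begin{equation}
\label{triangle}
\pi_n(x-u)\;\ge\; e^{-\|u\|/n}\,\pi_n(x)\qquad\text{for all } x,u\in\R^d .
\end{equation}
The right side separates the observation $x$ from the error $u$. As a result there are no Bayes estimators to follow, no dominating functions to find, no boundary terms, and no limits of decision rules. Inequality \eqref{triangle} is familiar elsewhere, for instance from the Laplace mechanism of \cite{DMNS2006}, and the statement of Theorem \ref{general} below is an instance of the Hunt--Stein principle. Our contribution is the proof, which calls on no earlier minimax result.

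Section \ref{secdef} fixes notation and Section \ref{secbayes} identifies the best constant estimators. Section \ref{secminimax} contains the proof and deduces Theorems 4, 5 and 6 and Corollary 1 of \cite{AM2023}. Section \ref{secrukhin} treats their Theorem 7.

\section{Definitions and preliminaries}
\label{secdef}

We observe $X=\theta+U$, where $\theta\in\R^d$ is unknown and the distribution of $U$ is fixed. The first-stage loss is a Borel function $L=\ell(U)$ of the error. Reporting the value $a$ costs $w(U,a)=W(\ell(U),a)$, so a Borel estimator $\hat L$ has risk
\[
R(\theta,\hat L)=\E\, w\big(U,\hat L(\theta+U)\big).
\]
It is minimax if it minimizes $\sup_\theta R(\theta,\hat L)$. The constant estimator $a$ has the same risk
\[
r(a)=\E\, w(U,a)
\]
at every $\theta$.

The second-stage losses of interest are squared error $(a-L)^2$ and, for $L>0$, the losses $\rho(a/L)$. Here $\rho$ is the entropy-type function
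\[
\rho_m(t)=t^m-m\log t-1,\qquad m\neq 0,
\]
or one of $\rho_A(t)=(t^m-1)^2$, $\rho_B(t)=\frac12(t+\frac1t-2)$ and $\rho_C(t)=(\log t)^2$.

\begin{remark}
\label{compact}
We let $a$ range over the compact set $\mathcal A=[-\infty,\infty]$ for squared error, and $\mathcal A=[0,\infty]$ otherwise. With its limiting values at the endpoints, each of these losses is a continuous function of $a\in\mathcal A$ with values in $[0,\infty]$. Allowing the endpoints only enlarges the class of competing estimators.
\end{remark}

\section{Bayesian estimators}
\label{secbayes}

If $U$ has a density $f$, the posterior density of $\theta$ under the uniform prior is $f(x-\theta)$. Given $x$, the error $x-\theta$ is therefore distributed as $U$, and the posterior expected loss of $a$ is $r(a)$. So the generalized Bayes estimator is the constant $c$ that minimizes $r$.

For entropy-type loss, write $\mu_s=\E L^s$ and suppose that $\mu_{-m}$ and $\E\log L$ are finite. With $c=\mu_{-m}^{-1/m}$ and $\bar R=m\,\E\log L+\log\mu_{-m}$, we have
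\begin{equation}
\label{entropy}
r(a)=a^m\mu_{-m}-m\log a+m\,\E\log L-1=\bar R+\rho_m(a/c)
\end{equation}
for $0<a<\infty$, while $r(0)=r(\infty)=\infty$. Since $\rho_m\ge 0=\rho_m(1)$, the minimum of $r$ is $r(c)=\bar R$.

For the other losses, expanding $r(a)$ in the same way gives Table \ref{constants}, provided that the moments shown are finite. The last column is valid on all of $\mathcal A$, is nonnegative, and vanishes at $a=c$. The values of $c$ and $\bar R$ are those of \cite{AM2023}.

\begin{table}[h]
\centering
\caption{Best constant estimators and their risks}
\label{constants}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
\hline
$W(L,a)$ & $c$ & $\bar R$ & $r(a)-\bar R$\\
\hline
$\rho_A(a/L)$ & $(\mu_{-m}/\mu_{-2m})^{1/m}$ & $1-\mu_{-m}^2/\mu_{-2m}$ & $\mu_{-2m}\,(a^m-c^m)^2$\\
$\rho_B(a/L)$ & $\sqrt{\mu_1/\mu_{-1}}$ & $\sqrt{\mu_1\mu_{-1}}-1$ & $\sqrt{\mu_1\mu_{-1}}\;\rho_B(a/c)$\\
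$\rho_C(a/L)$ & $e^{\E\log L}$ & $\V(\log L)$ & $\rho_C(a/c)$\\
$(a-L)^2$ & $\mu_1$ & $\V(L)$ & $(a-c)^2$\\
\hline
\end{tabular}
\end{table}

\section{Minimax results for a given loss}
\label{secminimax}

It remains to show that, in maximum risk, no estimator beats every constant. This needs no assumption on the distribution of $U$.

\begin{theorem}
\label{general}
Let $U$ be a random vector in $\R^d$, let $\mathcal A\subset[-\infty,\infty]$ be compact, and let $w:\R^d\times\mathcal A\to[0,\infty]$ be Borel and continuous in its second argument. For every estimator $\hat L:\R^d\to\mathcal A$, there is a constant $a\in\mathcal A$ with $r(a)\le\sup_\theta R(\theta,\hat L)$.
\end{theorem}

\begin{proof}
Let $M=\sup_\theta R(\theta,\hat L)$, which we may suppose finite, and set
\[
g_n(a)=\E\big\{e^{-\|U\|/n}\,w(U,a)\big\}.
\]
Average the risk against $\pi_n$, substitute $x=\theta+U$, and apply \eqref{triangle}. By Tonelli's theorem,
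\begin{equation}
\label{chain}
\begin{aligned}
M\;&\ge\;\E\int w\big(U,\hat L(\theta+U)\big)\,\pi_n(\theta)\,d\theta\\
&=\;\E\int w\big(U,\hat L(x)\big)\,\pi_n(x-U)\,dx
\;\ge\;\int g_n\big(\hat L(x)\big)\,\pi_n(x)\,dx .
\end{aligned}
\end{equation}
The last term is an average of values of $g_n$, so $g_n(a_n)\le M$ for some $a_n\in\mathcal A$. Along a subsequence, $a_n$ tends to some $a\in\mathcal A$, and then $e^{-\|U\|/n}\,w(U,a_n)\to w(U,a)$. Fatou's lemma gives $r(a)\le M$.
\end{proof}

\begin{remark}
\label{randomized}
The estimator may also depend on a variable $V$ that is independent of $U$ and whose distribution is free of $\theta$. The last term of \eqref{chain} becomes $\int\E\, g_n(\hat L(x,V))\,\pi_n(x)\,dx$, which is still an average of values of $g_n$. In particular, randomized estimators are covered.
\end{remark}

\subsection{Normal models}

Let $X\sim N_d(\theta,\sigma^2I_d)$, with $d\ge1$ and $\sigma^2$ known, and let
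\[
L=\beta\big(\|X-\theta\|^2/\sigma^2\big),
\]
where $\beta$ is Borel and positive on $(0,\infty)$. This includes the absolutely continuous, strictly increasing losses of \cite{AM2023}. The value $\beta(0)$ affects no risk, so we take it to be positive. The loss $L$ is distributed as $\beta(Z)$ with $Z\sim\chi^2_d$. Parts (a) and (b) below contain Theorems 4 and 5 of that paper, respectively.

\begin{theorem}
\label{normal}
\begin{enumerate}
\item[{\bf (a)}] Under second-stage loss $\rho_m(\hat L/L)$, suppose that $\E\{\beta(Z)^{-m}\}$ and $\E\log\beta(Z)$ are finite. Then the generalized Bayes estimator for the uniform prior,
\[
c=\big[\E\{\beta(Z)^{-m}\}\big]^{-1/m},
\]
is minimax, and the minimax risk is $\bar R=m\,\E\log\beta(Z)+\log\E\{\beta(Z)^{-m}\}$.
\item[{\bf (b)}] For each loss in Table \ref{constants}, if the moments in its row are finite, then the generalized Bayes estimator $c$ is minimax, with constant risk $\bar R$.
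\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{general} with $U=X-\theta$, every estimator has maximum risk at least $\min_a r(a)$. By \eqref{entropy} for (a), and Table \ref{constants} for (b), this minimum is the constant risk $\bar R$ of $c$.
\end{proof}

\subsubsection{Unknown $\sigma^2$}

\begin{corollary}
Let $X_1,\dots,X_N$ be independent $N_d(\theta,\sigma^2I_d)$ vectors with both parameters unknown, and let $L=\beta(N\|\bar X-\theta\|^2/\sigma^2)$. In each case of Theorem \ref{normal}, the same constant $c$ is minimax, with the same risk $\bar R$.
\end{corollary}

\begin{proof}
The loss $L$ is distributed as $\beta(Z)$ for every $(\theta,\sigma^2)$, so $c$ has constant risk $\bar R$. For the lower bound, fix $\sigma^2=1$. Any estimator is a function of $\bar X=\theta+U$ and of the residuals $V=(X_i-\bar X)_{i\le N}$, to which Remark \ref{randomized} applies. Its maximum risk is therefore at least $\min_a r(a)=\bar R$.
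\end{proof}

\subsection{Gamma models}

Let $X$ have the Gamma distribution $\mathrm G(\alpha,\theta)$ with known shape $\alpha>0$ and unknown rate $\theta>0$, and let $m\ne0$ satisfy $2m<\alpha$. The first-stage estimator $k/X$, with $k^m=\Gamma(\alpha)/\Gamma(\alpha-m)$, incurs the loss $L=\rho_m\big(k/(\theta X)\big)$. The next statement is Theorem 6 of \cite{AM2023}. As usual, $\Psi=\Gamma'/\Gamma$.

\begin{theorem}
Under second-stage squared error loss, the generalized Bayes estimator for the prior density $1/\theta$,
\[
c=m\Psi(\alpha)+\log\frac{\Gamma(\alpha-m)}{\Gamma(\alpha)},
\]
is minimax, with constant risk
\[
\bar R=\frac{\Gamma(\alpha)\Gamma(\alpha-2m)}{\Gamma(\alpha-m)^2}-1+m^2\Psi'(\alpha)+2m\{\Psi(\alpha-m)-\Psi(\alpha)\}.
\]
\end{theorem}

\begin{proof}
With $T=\theta X\sim\mathrm G(\alpha,1)$, the model $\log X=-\log\theta+\log T$ is a location model, and $L=\rho_m(k/T)$ is a function of its error $U=\log T$. The uniform prior for $-\log\theta$ corresponds to the density $1/\theta$. By Theorem \ref{general} and the last row of Table \ref{constants}, the generalized Bayes estimator $\E L$ is minimax with risk $\V(L)$, provided that these are finite.

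To evaluate them, write $L=Y+m\log T-m\log k-1$ with $Y=(k/T)^m$. The formula $\E T^s=\Gamma(\alpha+s)/\Gamma(\alpha)$, $s>-\alpha$, and its derivatives in $s$ give
\begin{gather*}
\E Y=1,\qquad \E Y^2=\frac{\Gamma(\alpha)\Gamma(\alpha-2m)}{\Gamma(\alpha-m)^2},\qquad \E(Y\log T)=\Psi(\alpha-m),\\
\E\log T=\Psi(\alpha),\qquad \V(\log T)=\Psi'(\alpha).
\end{gather*}
Hence $\E L=c$ and $\V(L)=\bar R$.
\end{proof}

\section{Minimaxity under Rukhin-type losses}
\label{secrukhin}

We now take an arbitrary model $X\sim f_\theta$ and a first-stage loss $L\ge0$. Following \cite{Rukhin1988}, a pair $(\hat\gamma,\hat L)$ is judged by
\[
W(\theta,\hat\gamma,\hat L)=h(\hat L)+h'(\hat L)\{L(\theta,\hat\gamma)-\hat L\},\qquad 0<\hat L<\infty,
\]
where $h$ is increasing, concave and differentiable. The next statement is Theorem 7 of \cite{AM2023}, with the minimax risk made explicit.

Like the original proof, ours computes an average risk by conditioning on $X$. This is always allowed when $h$, and hence $W$, is bounded below, and in particular for nonnegative second-stage losses. For other $h$, the competing pairs are understood to be those for which $W$ has an expectation, possibly infinite, under the joint distribution of $(\theta,X)$ given by each prior below. The Appendix shows that the statement is false without such a convention.

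\begin{theorem}
\label{rukhin}
Suppose that a pair $(\hat\gamma_0,\hat L_0)$ and proper priors $\nu_n$ satisfy the following conditions.
\begin{enumerate}
\item[{\bf (i)}] The first-stage risk of $\hat\gamma_0$ is a constant $R_0$, and the first-stage Bayes risks of the $\nu_n$ tend to $R_0$.
\item[{\bf (ii)}] The Bayes estimate of loss $\hat L_{\nu_n}(x)=\min_{\hat\gamma}\E_{\nu_n}\{L(\theta,\hat\gamma)\mid x\}$ is a constant $c_n$.
\item[{\bf (iii)}] $\hat L_0=\lim_n c_n$.
\end{enumerate}
Then $(\hat\gamma_0,\hat L_0)$ is minimax, with constant risk $h(R_0)$.
\end{theorem}

\begin{proof}
By (ii), $c_n$ is the first-stage Bayes risk of $\nu_n$. Thus $R_0=\hat L_0\in(0,\infty)$, and $(\hat\gamma_0,\hat L_0)$ has constant risk $h(R_0)$. Take $n$ large enough that $0<c_n<\infty$. Since $h'\ge0$ and $h$ lies below its tangents, the posterior expected loss of any pair $(\hat\gamma,\hat L)$ under $\nu_n$ is at least
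\[
h(\hat L)+h'(\hat L)(c_n-\hat L)\;\ge\;h(c_n).
\]
Its maximum risk is therefore at least $h(c_n)$, which tends to $h(R_0)$.
\end{proof}

\section{Concluding remarks}

For a given loss, the normal and Gamma results both come from the chain \eqref{chain}. The model and the two losses enter only through the minimization of the function $r$ of one variable. The proof therefore applies unchanged to an observation from any location or positive scale family with an invariant incurred loss. Like the original proof, it establishes minimaxity and says nothing about uniqueness or admissibility. Both can fail, as \cite{Johnstone1988} showed for squared error at both stages and $d\ge5$.

\appendix
\section*{Appendix}

We show that the integrability convention of Section \ref{secrukhin} cannot be dropped. Let $\theta\in\mathbb Z$, let $X=\theta\pm\frac12$ with equal probabilities, and take $L=\mathbb I(\hat\gamma\ne\theta)$ and $h=\log$. Then $W=L/\hat L+\log\hat L-1$.

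The estimator $\hat\gamma_0(X)=X-\frac12$ has constant first-stage risk $\frac12$. Given $x$, the two possible values of $\theta$ differ by one in absolute value, so the priors $\nu_n(\theta)\propto e^{-|\theta|/n}$ give $c_n=1/(1+e^{1/n})\to\frac12$. Conditions (i)--(iii) hold, and $(\hat\gamma_0,\frac12)$ has risk $-\log2$.

Now let $\hat\gamma(x)$ be the one of $x\pm\frac12$ nearer to zero. For $|x|=j+\frac12$, let $\hat L(x)=b_j$, where $b_0=1$ and $b_{j+1}=e^{-1/b_j}/b_j$. The risk of this pair at $\theta=0$ is $\log b_0-1=-1$. At $|\theta|=j+1$ it is
\[
\tfrac12\big(1/b_j+\log b_j+\log b_{j+1}\big)-1=-1 .
\]
The pair thus has constant risk $-1<-\log2$.

\end{document}
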